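# Ranking Categorical Features at the Optimal Rate and Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ginger criterion of Sabato and Shalev-Shwartz (2008) scores a categorical feature by estimating the generalization error of its Gini predictor. Their main theorem bounds the estimation error, for $m$ examples and confidence $1-\delta$, by $O(\ln(m/\delta)\sqrt{\ln(1/\delta)/m})$. We replace this bound by $\sqrt{\kappa\ln(2/\delta)/(2m)}+O(\ln(2/\delta)/m)$, with an explicit constant $\kappa\approx1.038$. The new bound holds for every distribution, sample size and confidence level. We prove that no estimator achieves a smaller leading constant when $\delta\to0$ and $\ln(1/\delta)=o(m)$. We also determine how many features can be ranked. At a resolution $\varepsilon$ with $m^{-1/2}\ll\varepsilon\ll1$, there is a sharp threshold at $\exp((1+o(1))m\varepsilon^2/(2\kappa))$ features: Ginger succeeds below it, and every method fails in the worst case above it. All three results extend to any number of labels, again with the exact constant.

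**Keywords:** feature ranking, categorical features, Gini index, leave-one-out, minimax lower bounds

## 1. Introduction

This paper studies how accurately categorical features can be scored and ranked from a single training set. A natural score for a feature is the generalization error of a predictor built from that feature alone. When the feature has many values, the training error says little about this score. A transaction identifier, for example, fits every training label and predicts nothing.

Sabato and Shalev-Shwartz (2008) addressed this difficulty with the Ginger criterion, a leave-one-out estimate of the error of the predictor that underlies the Gini index. Their main theorem (their Thm. 2) bounds the error of this estimate independently of the number of values. The leading term in its proof is
$$12\ln(8m/\delta)\sqrt{\ln(8/\delta)/(2m)}.$$
By a union bound, ranking $k$ features at resolution $\varepsilon$ is then guaranteed only for sample sizes of order at least $\ln^3(k)/\varepsilon^2$. They leave open how many features can be ranked without overfitting.

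Our first contribution is to replace the factor $12\ln(8m/\delta)$ by a constant close to $1.02$. Up to a second-order term, Ginger satisfies the bound that Hoeffding's inequality gives for a fresh test set of $0.96m$ examples. Our second contribution is a matching lower bound, including the constant, for every estimator. The third is a sharp threshold for ranking: for small $\varepsilon$ and large $k$, about $2.076\ln(k)/\varepsilon^2$ examples are necessary and sufficient. These figures are for binary labels, the original setting, and we obtain the corresponding constant for each number of labels.

Leave-one-out estimates have long been analyzed through stability (Rogers and Wagner, 1978; Devroye and Wagner, 1979; see Feldman et al., 2026, for a recent treatment). That approach bounds the mean squared error, which gives a polynomial dependence on $1/\delta$. Exponential bounds for uniformly stable algorithms (Bousquet et al., 2020) do not apply, since one example can reverse the prediction at a rare value. McAllester and Ortiz (2003) proved sub-Gaussian concentration for the true error of the majority histogram rule, but this does not provide an estimate of that error.

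The closest sharp results concern noiseless labels. If the label is a function of the feature, our problem reduces to estimating the missing mass, and Ginger reduces to the Good–Turing estimator (Good, 1953). For that problem, sub-Gaussian inequalities (McAllester and Ortiz, 2003; Ben-Hamou et al., 2017) and moderate deviations (Gao, 2013) are known. The worst-case mean squared error of Good–Turing is about $0.608/m$ (Rajaraman et al., 2017; Acharya et al., 2018), and a recent preprint (arXiv:2612.09184) shows that this constant is minimax. Our results allow arbitrary label noise. They show that noise raises the constant for two, three or four labels, and leaves it unchanged for five or more.

Several of our tools are borrowed. The upper bound uses the decomposition of Hoeffding (1948), and the Fourier formula of Bartlett (1938) for conditioned sums, which is standard in work on sample coverage (see Gao, 2013). The lower bound uses two fuzzy hypotheses (see Tsybakov, 2009). The choice of hypotheses is guided by Zhang (2005), who showed that Robbins-type estimators are locally efficient in nonparametric mixtures of exponential families. Zhang's results concern limit distributions under a fixed mixture. Here we need bounds that are uniform over distributions, reach exponentially small probabilities, and hold for many features that share one label sequence.

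Sec. 2 defines the problem and Sec. 3 states the results. Sec. 4 contains the proofs, apart from one technical lemma that is proved in the appendix. Sec. 5 lists what remains open.

## 2. Problem Setting

A feature $X$ takes values in a finite set $V$ of arbitrary size. The label $Y$ takes values in $\{1,\dots,K\}$, where $K\ge2$. Let
$$p_v\triangleq\Pr[X=v],\qquad q_{v,y}\triangleq\Pr[Y=y\mid X=v],\qquad r\triangleq1-\frac1K,\qquad\rho\triangleq\frac1{K-1}.$$
Values with $p_v=0$ are discarded. The training set $S$ consists of $m$ independent copies of $(X,Y)$. Let $c_v$ be the number of examples with value $v$, and let $\hat q_{v,y}$ be the fraction of them with label $y$. If $c_v=0$, set $\hat q_{v,y}=1/K$.

Given the value $v$, the Gini predictor outputs $y$ with probability $\hat q_{v,y}$. Its generalization error is the random variable
$$\ell\triangleq\ell(h_S^{\rm Gini})=\sum_vp_v\Big(1-\sum_yq_{v,y}\hat q_{v,y}\Big).$$
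The Ginger estimate of $\ell$ is
$$\hat\ell\triangleq\frac{r\,|\{v:c_v=1\}|}{m}+\sum_{v:c_v>1}\frac{c_v}{c_v-1}\cdot\frac{c_v}{m}\Big(1-\sum_y\hat q_{v,y}^2\Big).$$
Both lie in $[0,1]$. For $K=2$ they are exactly the quantities studied by Sabato and Shalev-Shwartz (2008).

In the ranking problem each example has $k$ features and one label, with an arbitrary joint distribution. Let $\ell_j$ be the generalization error of the Gini predictor trained on feature $j$. A *ranking method* maps the whole training set to an ordering of the features. The ordering is *$\varepsilon$-correct* if feature $i$ precedes feature $j$ whenever $\ell_i<\ell_j-\varepsilon$. Estimators and ranking methods may be randomized.

## 3. Main Results

All our results involve the same constant. Define
$$u(\lambda)\triangleq e^{-\lambda}\sum_{j\ge1}\frac{\lambda^j}{j\cdot j!},\qquad u^*\triangleq\max_{\lambda>0}u(\lambda),\qquad D(\beta)\triangleq1-2\beta+e^{2\beta-2}.$$
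The maximum exists because $u$ tends to zero at $0$ and at $\infty$. We denote a maximizer by $\lambda^*$. Let
$$\kappa_K\triangleq\min_{0\le\beta\le1}\Big(\beta^2+\max\{D(\beta),\,2\rho u^*\}\Big),\qquad\sigma_K\triangleq r\sqrt{\kappa_K}.\tag{1}$$
Numerically, $u^*\approx0.51735$ and $\kappa_K$ takes the following values. The proofs do not rely on these evaluations.

| $K$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| $\kappa_K$ | 1.038 | 0.668 | 0.614 | 0.608 |

We begin with the accuracy of Ginger.

**Theorem 1** *There is an absolute constant $C$ such that, for all $K\ge2$, $m\ge1$, $\delta\in(0,1)$ and all distributions of $(X,Y)$, with probability at least $1-\delta$,*
$$|\hat\ell-\ell|\le\sigma_K\sqrt{\frac{2\ln(2/\delta)}{m}}+\frac{C\ln(2/\delta)}{m}.$$

Since $|\hat\ell-\ell|\le1$, the error is $O(\sqrt{\ln(2/\delta)/m})$ for every $\delta$. For binary labels the leading term is $\sqrt{\kappa_2\ln(2/\delta)/(2m)}$.

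The next theorem shows that neither a better analysis nor a different estimator can reduce $\sigma_K$.

**Theorem 2** *Fix $K$, and let $\varepsilon=\varepsilon_m>0$ satisfy $\varepsilon\to0$ and $m\varepsilon^2\to\infty$. Then*
$$\inf_{\tilde\ell}\ \sup\ \Pr\big[|\tilde\ell(S)-\ell|>\varepsilon\big]=\exp\Big(-(1+o(1))\frac{m\varepsilon^2}{2\sigma_K^2}\Big),$$
*where the infimum is over all estimators and the supremum is over all distributions of $(X,Y)$. The Ginger estimator attains this exponent.*

Thus, if $\delta\to0$ and $\ln(1/\delta)=o(m)$, the smallest distribution-free error bound at confidence $1-\delta$ is $(1+o(1))\sigma_K\sqrt{2\ln(1/\delta)/m}$.

A ranking method need not estimate each error separately, so Thm. 2 alone does not limit its performance. Our last theorem shows that this freedom brings no first-order gain.

**Theorem 3** *Let $K$ and $\varepsilon$ be as in Thm. 2. Fix $\gamma\in(0,1)$, and let $k=k_m$ be the number of features.*

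*(a) If $\ln k\le(1-\gamma)m\varepsilon^2/(8\sigma_K^2)$, then ordering the features by increasing Ginger estimate is $\varepsilon$-correct with probability tending to one, uniformly over distributions.*

*(b) If $\ln k\ge(1+\gamma)m\varepsilon^2/(8\sigma_K^2)$, then for every ranking method there is a sequence of distributions under which its probability of being $\varepsilon$-correct tends to zero.*

For binary labels, $8\sigma_2^2=2\kappa_2\approx2.076$. In the distributions used for part (b), the label is uniform, each feature has $O(m)$ values, and the features are independent given the label.

## 4. Proofs of Main Results

We first write $\ell$ and $\hat\ell$ in terms of inner products. Let $e_1,\dots,e_K$ be the unit vertices of a regular simplex centered at the origin. Then $\langle e_y,e_{y'}\rangle=-\rho$ for $y\ne y'$, and
$$\mathbf 1_{y\ne y'}=r(1-\langle e_y,e_{y'}\rangle).$$

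Fix a value $v$ and drop it from the notation. Let $z_1,\dots,z_c$ be the vertices that correspond to its observed labels, and define
$$\lambda=mp,\qquad\theta=\sum_yq_ye_y,\qquad\bar z=\frac1c\sum_iz_i,\qquad A=\frac1{c-1}\sum_{i\ne j}\langle z_i,z_j\rangle .$$
We set $\bar z=0$ if $c=0$, and $A=0$ if $c\le1$. In this notation,
$$\ell=r(1-T)\quad\text{with}\quad T\triangleq\sum_vp_v\langle\theta_v,\bar z_v\rangle,\qquad\hat\ell=r\Big(1-\frac1m\sum_vA_v\Big).$$
For $\beta\in[0,1]$, let
$$W\triangleq A-\lambda\langle\theta,\bar z\rangle-\beta(c-\lambda).$$
Note that $|W|\le2(c+\lambda)$. Because $\sum_v(c_v-\lambda_v)=0$, every choice of $\beta$ gives
$$Z\triangleq\frac mr(\ell-\hat\ell)=\sum_vW_v.\tag{2}$$

### 4.1 Proof of Thm. 1

We first study a single value in the *Poisson model*, where $c$ is Poisson with mean $\lambda$ and the labels are independent draws from $q$. We choose $\beta$ to minimize the worst-case variance of $W$. We then return to a sample of fixed size. In this subsection and in the appendix, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

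Let $t=\|\theta\|^2$, $\xi_i=z_i-\theta$ and $\zeta=\mathbb E\langle\theta,\xi_1\rangle^2$. Since $\langle\theta,z_1\rangle$ has mean $t$ and absolute value at most $\sqrt t$,
$$0\le\zeta\le t(1-t).\tag{3}$$
Substituting $z_i=\theta+\xi_i$ in the definition of $W$ gives
$$W=(t-\beta)(c-\lambda)+tJ(c)+R_1+R_2,\tag{4}$$
where $J(c)=\lambda\mathbf 1_{c=0}-\mathbf 1_{c=1}$ and
$$R_1=\Big(2\cdot\mathbf 1_{c\ge2}-\frac\lambda c\Big)\sum_i\langle\theta,\xi_i\rangle,\qquad R_2=\frac1{c-1}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle.$$
Here $R_1=0$ if $c=0$, and $R_2=0$ if $c\le1$. Given $c$, the variables $R_1$ and $R_2$ are centered and uncorrelated.

**Lemma 4** *In the Poisson model, $\mathbb EW=0$ and*
$$\frac{\mathbb EW^2}{\lambda}\le\beta^2+t\big(1-2\beta+(\lambda-1+2\beta)e^{-\lambda}\big)+(1-t)\,2\rho u(\lambda),$$
*with equality if $t\in\{0,1\}$. In addition, $2u^*<D(0)$.*

**Proof** We have $\mathbb EJ=0$, $\mathbb EJ^2=\lambda(\lambda+1)e^{-\lambda}$ and $\mathbb E[(c-\lambda)J]=-\lambda e^{-\lambda}$. Hence $\mathbb EW=0$. Write $u=u(\lambda)$ and
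$$a=1+(\lambda-1)e^{-\lambda},\qquad b=\lambda(4e^{-\lambda}+u).$$
The first two terms of Eq. (4) together have second moment
$$\lambda\big(t^2a-2\beta t(1-e^{-\lambda})+\beta^2\big).$$
For the third term,
$$\mathbb ER_1^2=\zeta\big(4\mathbb E[c\mathbf 1_{c\ge2}]-4\lambda\Pr[c\ge2]+\lambda^2u\big)=\lambda b\zeta.$$
The variable $\langle z_1,z_2\rangle$ takes the values $1$ and $-\rho$ and has mean $t$, so its variance is $(1-t)(t+\rho)$. This variance also equals $2\zeta+\mathbb E\langle\xi_1,\xi_2\rangle^2$. Therefore
$$\mathbb ER_2^2=\mathbb E\Big[\frac{2c}{c-1}\mathbf 1_{c\ge2}\Big]\,\mathbb E\langle\xi_1,\xi_2\rangle^2=2\lambda u\big((1-t)(t+\rho)-2\zeta\big).$$
Adding the three contributions,
$$\frac{\mathbb EW^2}\lambda=t^2a+\zeta(b-4u)+2u(1-t)(t+\rho)-2\beta t(1-e^{-\lambda})+\beta^2.\tag{5}$$

Now compare the power series
$$e^\lambda(b-4u)=\sum_{j\ge2}\frac{(j-2)^2}{j(j-1)}\frac{\lambda^j}{j!},\qquad e^\lambda(a-2u)=\sum_{j\ge2}\frac{j-2}{j}\frac{\lambda^j}{j!}.$$
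They show that $0\le b-4u\le a-2u$. By Eq. (3), $\zeta(b-4u)\le t(1-t)(a-2u)$, with equality if $t\in\{0,1\}$. Substituting this in Eq. (5) gives the stated bound. The second series also shows that $2u<a\le1+e^{-2}=D(0)$. ∎

The bound in Lemma 4 is linear in $t$. The worst case therefore involves only values whose label is deterministic ($t=1$) or uniform ($t=0$). The next lemma balances these two kinds of values.

**Lemma 5** *There is $\beta_K\in(0,0.6)$ such that $\kappa_K=\beta_K^2+D(\beta_K)$ and the following hold for $\beta=\beta_K$.*

*(i) $\mathbb EW^2\le\kappa_K\lambda$ for all $\lambda$ and $q$.*

*(ii) $(t-\beta_K)^2+\zeta\le\kappa_K-\frac18$ for all $q$.*

*(iii) The number $w\triangleq\beta_K/(1-e^{2\beta_K-2})$ lies in $(0,1]$. If $w<1$, then $D(\beta_K)=2\rho u^*$.*

**Proof** The function $D$ is decreasing on $[0,1]$. The function $f(\beta)=\beta^2+D(\beta)$ is strictly convex, and its derivative $2(\beta-1+e^{2\beta-2})$ vanishes at a point $\beta_\infty\in(0,0.6)$.

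If $2\rho u^*\le D(\beta_\infty)$, take $\beta_K=\beta_\infty$. This point attains the minimum in Eq. (1), and $w=1$.

Otherwise, since $2\rho u^*<D(0)$, there is $\beta_K\in(0,\beta_\infty)$ with $D(\beta_K)=2\rho u^*$. The objective in Eq. (1) equals the decreasing function $f$ to the left of $\beta_K$, and the increasing function $\beta^2+2\rho u^*$ to its right. So $\beta_K$ is the minimizer, and $f'(\beta_K)<0$ gives $w<1$.

In both cases $\kappa_K=f(\beta_K)$, $2\rho u^*\le D(\beta_K)$, and (iii) holds. The expression $1-2\beta+(\lambda-1+2\beta)e^{-\lambda}$ is maximized at $\lambda=2-2\beta$, where it equals $D(\beta)$. Hence Lemma 4 gives (i).

For (ii), Eq. (3) gives $(t-\beta)^2+\zeta\le t(1-\beta)^2+(1-t)\beta^2$. Both $\kappa_K-(1-\beta_K)^2\ge e^{-2}$ and $\kappa_K-\beta_K^2\ge D(0.6)$ exceed $1/8$. ∎

For the rest of this subsection $\beta=\beta_K$. A direct comparison between the Poisson model and a sample of size $m$ loses a factor of order $\sqrt m$ in probability, which would bring back a $\ln m$ term. We avoid this loss by Fourier inversion. The following lemma supplies an upper bound on the conditional moment generating function whose Fourier transform we can control.

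**Lemma 6** *There are absolute constants $s_0,\omega_0,\alpha_0,C_0>0$ with the following property. For all $\lambda>0$, all $q$ and all $|s|\le s_0$, there is a function $F$ such that $F(j)\ge\mathbb E[e^{sW}\mid c=j]$ for every $j\ge0$, and such that in the Poisson model $\Phi(\omega)\triangleq\mathbb E[F(c)e^{\mathrm i\omega(c-\lambda)}]$ satisfies*
$$|\Phi(\omega)|\le\exp\Big(\lambda\Big[\frac{\kappa_Ks^2-\omega^2}2+C_0(|s|^3+|\omega|^3)\Big]\Big)\quad\text{for }|\omega|\le\omega_0,\tag{6}$$
$$|\Phi(\omega)|\le\exp\big(\lambda[C_0|s|-\alpha_0\omega^2]\big)\quad\text{for }|\omega|\le\pi.\tag{7}$$

Appendix A contains the proof.

**Proof [of Thm. 1]** Decrease $\omega_0$ and then $s_0$ so that $\omega_0\le\pi$, $C_0\omega_0\le1/4$ and $C_0s_0\le\alpha_0\omega_0^2/2$. Fix $|s|\le s_0$, and let $F_v$ and $\Phi_v$ be given by Lemma 6 for each value $v$.

Given the counts, the variables $W_v$ are independent. By Eq. (2), $\mathbb Ee^{sZ}\le\mathbb E\prod_vF_v(c_v)$. The counts are distributed as independent Poisson variables with means $\lambda_v$, conditioned to have sum $m$. Since $\sum_v\lambda_v=m$, the indicator of the conditioning event is
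$$\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i\omega\sum_v(c_v-\lambda_v)}\,d\omega.$$
It follows that
$$\mathbb Ee^{sZ}\le\frac{m!}{2\pi\,m^me^{-m}}\int_{-\pi}^{\pi}\prod_v|\Phi_v(\omega)|\,d\omega.$$

By Eq. (7), the range $|\omega|>\omega_0$ contributes at most $2\pi e^{-m\alpha_0\omega_0^2/2}$ to the integral. On the remaining range we use Eq. (6), together with
$$\int_{-\omega_0}^{\omega_0}e^{-m\omega^2/2+C_0m|\omega|^3}d\omega\le\sqrt{\frac{2\pi}m}+\int_{\mathbb R}C_0m|\omega|^3e^{-m\omega^2/4}d\omega=\sqrt{\frac{2\pi}m}+O\Big(\frac1m\Big).$$
Stirling's formula now yields
$$\ln\mathbb Ee^{sZ}\le\frac{m\kappa_Ks^2}2+Cm|s|^3+\frac C{\sqrt m}.\tag{8}$$

Let $L=\ln(2/\delta)\ge\ln2$ and $s=\sqrt{2L/(\kappa_Km)}$. Lemma 5 implies that $e^{-2}\le\kappa_K\le2$. If $s>s_0$, then $L/m$ exceeds a positive absolute constant, and the theorem holds trivially for large enough $C$. Otherwise, apply Markov's inequality with Eq. (8) at $s$ and at $-s$. With probability at least $1-\delta$,
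$$|Z|\le\frac Ls+\frac{m\kappa_Ks}2+Cms^2+\frac C{s\sqrt m}\le\sqrt{2\kappa_KmL}+O(L).$$
Multiplying by $r/m$ gives the theorem. ∎

### 4.2 Proof of Thm. 2

We construct a random distribution under which the same samples can arise with a high or a low generalization error. The construction works for each nearly balanced label sequence separately. This will let us reuse it for Thm. 3.

Consider the following model for one value. Draw $\mu=(\mu_1,\dots,\mu_K)$ from a law $G$. Then draw independent label counts $N=(N_1,\dots,N_K)$, where $N_y$ is Poisson with mean $\mu_y$. Given $\mu$, this is the Poisson model with $\lambda=\sum_y\mu_y$ and $q=\mu/\lambda$. The quantities $c$, $\bar z$ and $A$ are functions of $N$.

Let $P_0$ be the joint law of $(\mu,N)$. In this subsection $\mathbb E$ denotes expectation under $P_0$. Set
$$\bar\lambda=\mathbb E\lambda,\qquad\beta=\frac{\mathbb E[\lambda\langle\theta,\bar z\rangle]}{\bar\lambda}=\frac{\mathbb E[\lambda t(1-e^{-\lambda})]}{\bar\lambda},$$
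$$U_y=\mu_y(\langle e_y,\bar z\rangle-\beta),\qquad U=\sum_yU_y.$$
We use this $\beta$ in the definition of $W$. Then
$$W=(A-\beta c)-U,\qquad\mathbb E[W\mid\mu]=0,\qquad\mathbb EU=0.\tag{9}$$
For a square-integrable function $\psi(\mu,N)$, write $\bar\psi=\mathbb E[\psi\mid\mu]$ and $I(\psi)=\mathbb E(\psi-\bar\psi)^2$.

The next lemma finds a perturbation of $P_0$ that changes the mean of $U$ and leaves the law of the observed counts unchanged.

**Lemma 7** *Let $0<\kappa'<\kappa_K$. There are a law $G$ with compact support in $(0,\infty)^K$, invariant under permutations of the coordinates, and a bounded function $\psi$, such that*
$$\mathbb E[\psi\mid N]=0,\qquad\mathbb E[\psi U]>\bar\lambda,\qquad I(\psi)<\bar\lambda/\kappa'.$$

**Proof** Let $w$ be as in Lemma 5, and let $\lambda_1=2-2\beta_K$. Put mass $(1-w)/\lambda^*$ at the point $(\lambda^*/K,\dots,\lambda^*/K)$. Put mass $w/(K\lambda_1)$ at $\lambda_1$ times each standard basis vector. Normalize these masses to a probability law.

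For this law, $\beta=w(1-e^{-\lambda_1})=\beta_K$. The equality case of Lemma 4 and Lemma 5(iii) give
$$\mathbb EW^2/\bar\lambda=\beta_K^2+wD(\beta_K)+(1-w)2\rho u^*=\kappa_K.$$
Obtain $G$ by adding to $\mu$ an independent vector that is uniform on $[x,2x]^K$. The expression in Eq. (5) is continuous in $(\mu,\beta)$, so for small enough $x>0$,
$$\mathbb EW^2>\kappa'\bar\lambda.\tag{10}$$

We claim that the functions $\mathbb E[g(\mu)\mid N]$, with $g\in L^2(G)$, are dense among the square-integrable functions of $N$. If $h(N)$ is orthogonal to all of them, then $\mathbb E[h(N)\mid\mu]=0$ almost surely. The power series
$$\sum_Nh(N)\prod_y\frac{\mu_y^{N_y}}{N_y!}$$
then converges absolutely and vanishes at almost every point of an open box. All its coefficients are therefore zero, which proves the claim.

Choose $g_j\in L^2(G)$ such that $\mathbb E[g_j-W\mid N]\to0$ in $L^2$, and let
$$\psi_j=g_j-W-\mathbb E[g_j-W\mid N].$$
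Then $\mathbb E[\psi_j\mid N]=0$, and $\psi_j-\bar\psi_j\to-W$ in $L^2$. Hence $I(\psi_j)\to\mathbb EW^2$. Since $A-\beta c$ is a function of $N$, Eq. (9) gives
$$\mathbb E[\psi_jU]=-\mathbb E[\psi_jW]=-\mathbb E[(\psi_j-\bar\psi_j)W]\to\mathbb EW^2.$$
By Eq. (10), some $\psi=\psi_j$ satisfies
$$\mathbb E[\psi U]>0\qquad\text{and}\qquad(\mathbb E[\psi U])^2>\kappa'\bar\lambda\,I(\psi).$$
Truncate $\psi$ at a high level and subtract the conditional mean of the result given $N$. This changes $\psi$ arbitrarily little in $L^2$, so both inequalities persist. Finally, rescale $\psi$ so that $\mathbb E[\psi U]$ is slightly larger than $\bar\lambda$. ∎

Write the sample as a value sequence $\mathbf x$ and a label sequence $\mathbf y$. Call $\mathbf y$ *$B$-balanced* if the number $m_y$ of occurrences of each label $y$ satisfies $|m_y-m/K|\le B\sqrt m$. By Chebyshev's inequality, independent uniform labels are $B$-balanced with probability at least $1-B^{-2}$.

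**Lemma 8** *Fix $K$ and $0<\kappa'<\kappa_K$. Let $\eta=\eta_m>0$ satisfy $\eta\to0$ and $m\eta^2\to\infty$. There are a number $\beta$ and priors $\Pi_m$, supported on distributions with uniform $Y$ and a common value set of size $O(m)$, with the following property. Draw a distribution from $\Pi_m$, draw a sample from it, and let*
$$a_\pm(\mathbf x)\triangleq\Pr[\text{the value sequence is }\mathbf x\text{ and }\pm(T-\beta)>\eta\mid\mathbf y].$$
*For each fixed $B$, all sufficiently large $m$, and every $B$-balanced $\mathbf y$,*
$$\sum_{\mathbf x}\min\{a_+(\mathbf x),a_-(\mathbf x)\}\ge\exp\Big(-\frac{m\eta^2}{2\kappa'}\Big).$$

**Proof** Take $G$, $\psi$ and the associated $\beta$ from Lemma 7, and let $n=\lfloor m/\bar\lambda\rfloor$. Constants in this proof may depend on $K$, $G$, $\psi$ and $B$, but not on $m$ or $\mathbf y$. For large $m$, define probability laws on $(\mu,N)$ by
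$$dP_\pm=(1\pm\eta\bar\psi)\,dP_0,\qquad dQ_\pm=(1\pm\eta\psi)\,dP_0.$$
Under $P_\pm$, the vector $\mu$ has the law $dG_\pm=(1\pm\eta\bar\psi)\,dG$, and $N$ is still Poisson given $\mu$. Under $Q_+$ and $Q_-$, the law of $N$ is the same as under $P_0$.

The prior $\Pi_m$ chooses a uniform sign and draws $\mu_v$, for $v=1,\dots,n$, independently from the corresponding law $G_\pm$. It then sets
$$\Pr[X=v,Y=y]=\frac{\mu_{v,y}}{K\Lambda_y},\qquad\text{where }\Lambda_y=\sum_v\mu_{v,y}.$$
For this distribution and a table of counts $\mathbf N=(N_{v,y})$,
$$T-\beta=\sum_y\frac{\sum_vU_{v,y}}{K\Lambda_y}.\tag{11}$$

*Conditioning on the label counts.* Let $\mathcal E$ be the event that $\sum_vN_{v,y}=m_y$ for all $y$. Under $P_0^n$, Chebyshev's inequality shows that with probability at least $1/2$ we have $|\Lambda_y-m_y|\le C\sqrt m$ for all $y$. Given the vectors $\mu_v$, the label totals are independent Poisson variables with means $\Lambda_y$. So Stirling's formula gives
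$$Q_\pm^n(\mathcal E)=P_0^n(\mathcal E)\ge m^{-K/2}/C.\tag{12}$$
Let $\tilde Q_\pm=Q_\pm^n(\cdot\mid\mathcal E)$. The table $\mathbf N$ has the same law under $\tilde Q_+$ and $\tilde Q_-$.

Split the values into two halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Under $Q_\pm^n$, the label totals of either half are distributed as under $P_0^n$, that is, as a mixture of independent Poisson variables with means at least $m/C$. They therefore equal any given vector with probability at most $Cm^{-K/2}$. By Eq. (12), the law of the other half under $\tilde Q_\pm$ has density at most $C$ with respect to its law under $Q_\pm^n$. Treating the two halves separately, we get, for every bounded $f$,
$$\mathbb E_{\tilde Q_\pm}\Big(\sum_vf(\mu_v,N_v)-n\,\mathbb E_{Q_\pm}f\Big)^2\le Cn\sup f^2.\tag{13}$$

*Typical behavior under $\tilde Q_\pm$.* By the symmetry of $G$, we have $\mathbb E\mu_y=\bar\lambda/K$ and $\mathbb EU_y=0$. Hence
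$$\mathbb E_{Q_\pm}\mu_y=\bar\lambda/K+O(\eta),\qquad\mathbb E_{Q_\pm}U_y=\pm\eta\,\mathbb E[\psi U_y].$$
The function $\ln(dQ_\pm/dP_\pm)$ is uniformly $O(\eta)$. Its mean under $Q_\pm$ is
$$\mathbb E[(1\pm\eta\psi)\ln(1\pm\eta\psi)]-\mathbb E[(1\pm\eta\bar\psi)\ln(1\pm\eta\bar\psi)]=\tfrac12\eta^2I(\psi)+O(\eta^3).$$
Apply Eq. (13) to $\mu_y$, to $U_y$ and to this function. Using Eq. (11) and $\eta\sqrt n\to\infty$, we obtain
$$\frac{\pm(T-\beta)}\eta\to\frac{\mathbb E[\psi U]}{\bar\lambda}>1,\qquad\frac1{n\eta^2}\ln\frac{dQ_\pm^n}{dP_\pm^n}\to\frac{I(\psi)}2$$
in $\tilde Q_\pm$-probability, uniformly over $B$-balanced $\mathbf y$. Fix $I'$ with $I(\psi)<I'<\bar\lambda/\kappa'$. For large $m$, the events
$$\mathcal G_\pm=\Big\{\pm(T-\beta)>\eta\ \text{ and }\ \frac{dQ_\pm^n}{dP_\pm^n}\le e^{n\eta^2I'/2}\Big\}$$
satisfy $\tilde Q_\pm(\mathcal G_\pm)\ge3/4$. Because the two laws of $\mathbf N$ coincide,
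$$\sum_{\mathbf N}\min_\pm\tilde Q_\pm(\mathbf N,\mathcal G_\pm)\ge1-\tfrac14-\tfrac14=\tfrac12,\tag{14}$$
where $\tilde Q_\pm(\mathbf N,\mathcal G_\pm)$ is the probability that the table equals $\mathbf N$ and $\mathcal G_\pm$ occurs.

*Returning to the actual sample.* Given $(\mu_v)$ and $\mathbf y$, the table of the actual sample is distributed as the Poisson table conditioned on $\mathcal E$. Whatever $(\mu_v)$ is, the Poisson probability of $\mathcal E$ is at most $\prod_y(2\pi m_y)^{-1/2}\le Cm^{-K/2}$. So, for each table $\mathbf N$ in $\mathcal E$,
$$\begin{aligned}\Pr[\mathbf N,\ \pm(T-\beta)>\eta\mid\mathbf y]&\ge C^{-1}m^{K/2}\,P_\pm^n(\mathbf N,\mathcal G_\pm)\\&\ge C^{-1}m^{K/2}e^{-n\eta^2I'/2}\,Q_\pm^n(\mathbf N,\mathcal G_\pm)\\&\ge C^{-1}e^{-n\eta^2I'/2}\,\tilde Q_\pm(\mathbf N,\mathcal G_\pm).\end{aligned}$$
The first step keeps only the matching sign in the prior, and the last uses Eq. (12).

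Given $(\mu_v)$, $\mathbf y$ and $\mathbf N$, the sequence $\mathbf x$ is uniform among the sequences that produce $\mathbf N$, and $T$ is fixed. Summing the minimum over sequences is therefore the same as summing it over tables. By Eq. (14), this sum is at least $C^{-1}e^{-n\eta^2I'/2}$. The lemma follows because $n\le m/\bar\lambda$, $I'/\bar\lambda<1/\kappa'$ and $m\eta^2\to\infty$. ∎

**Proof [of Thm. 2]** Fix $\gamma\in(0,1)$, and apply Thm. 1 with $\ln(2/\delta)=(1-\gamma)m\varepsilon^2/(2\sigma_K^2)$. The resulting bound is $\sqrt{1-\gamma}\,\varepsilon+O(\varepsilon^2)$, which is at most $\varepsilon$ for large $m$. Since $\gamma$ is arbitrary,
$$\sup\Pr[|\hat\ell-\ell|>\varepsilon]\le\exp\Big(-(1-o(1))\frac{m\varepsilon^2}{2\sigma_K^2}\Big).\tag{15}$$

For the lower bound, use Lemma 8 with $\eta=\varepsilon/r$ and $B=2$. Condition on the internal randomness of the estimator. If $\tilde\ell(\mathbf x,\mathbf y)\ge r(1-\beta)$, the estimator errs by more than $\varepsilon$ whenever $T-\beta>\eta$. Otherwise it does so whenever $T-\beta<-\eta$. Its failure probability, averaged over $\Pi_m$, is thus at least
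$$\frac34\exp\Big(-\frac{m\varepsilon^2}{2r^2\kappa'}\Big)$$
for large $m$. Letting $\kappa'$ increase to $\kappa_K$ completes the proof. ∎

### 4.3 Proof of Thm. 3

**Proof [of Thm. 3]** If all $k$ estimates are within $\varepsilon/2$ of their targets, the Ginger ordering is $\varepsilon$-correct. By Eq. (15) and a union bound, this fails with probability at most
$$k\exp\Big(-(1-o(1))\frac{m\varepsilon^2}{8\sigma_K^2}\Big).$$
This proves part (a).

For part (b), choose $\kappa'\in(\kappa_K/(1+\gamma),\kappa_K)$ and apply Lemma 8 with $\eta=\varepsilon/(2r)$. Draw $k$ distributions independently from $\Pi_m$. Each has a uniform label, so they can be joined by making the features independent given the label. Let $\mathbf x_j$ and $T_j$ be the value sequence and the quantity $T$ of feature $j$.

Condition on a $B$-balanced label sequence $\mathbf y$. The labels are independent of the $k$ drawn distributions, so the pairs $(\mathbf x_j,T_j)$ are i.i.d. Let
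$$\nu(\mathbf x)=\min\{a_+(\mathbf x),a_-(\mathbf x)\},\qquad|\nu|=\sum_{\mathbf x}\nu(\mathbf x).$$
Lemma 8 and the choice of $\kappa'$ give $k|\nu|\to\infty$, uniformly over such $\mathbf y$.

For the analysis, mark the features independently as follows. If $\pm(T_j-\beta)>\eta$, give feature $j$ the mark $\pm$ with probability $\nu(\mathbf x_j)/a_\pm(\mathbf x_j)$. In all other cases leave it unmarked. Then
$$\Pr[\mathbf x_j=\mathbf x,\ \text{mark }+]=\Pr[\mathbf x_j=\mathbf x,\ \text{mark }-]=\nu(\mathbf x).$$
The number $M$ of marked features is binomial with parameters $k$ and $2|\nu|$, so it tends to infinity in probability.

Now condition also on the whole sample, the randomness of the method, and the set of marked features. The ordering is then fixed, while the $M$ marks are independent uniform signs. If feature $i$ has the mark $+$ and feature $j$ has the mark $-$, then $\ell_j-\ell_i>2r\eta=\varepsilon$. An $\varepsilon$-correct ordering must therefore place every $+$ before every $-$. This has probability $(M+1)2^{-M}$, whose expectation tends to zero.

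Averaged over the random distribution, the success probability is thus at most $B^{-2}+o(1)$. Since $B$ is arbitrary, this average tends to zero. For each $m$, some distribution has success probability no larger than the average. ∎

## 5. Discussion

We have determined the worst-case accuracy with which the error of the Gini predictor can be estimated at high confidence, and the number of features that can be ranked by this error. The unmodified Ginger criterion is optimal to first order for both tasks.

Lemma 5 also identifies the features of largest variance. For binary labels, about 93% of their probability lies on values with uniformly random labels, each expected about 1.5 times in the sample. The rest lies on values with deterministic labels. For five or more labels they are noiseless, which explains why the Good–Turing constant appears.

Some questions remain. We did not compute the constant $C$ in Thm. 1, and a small explicit value would be useful at moderate sample sizes. Thm. 1 holds for every $\delta$, but we proved its leading constant optimal only when $\delta\to0$ and $\ln(1/\delta)=o(m)$. Finally, Thm. 3 concerns the entire ordering, and selecting a single nearly best feature may have a different threshold.

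## Appendix A. Technical Proofs

Throughout, $\beta=\beta_K$ and $\phi(j)\triangleq\mathbb E[e^{sW}\mid c=j]$. Call $j$ *typical* if $|j-\lambda|\le\lambda/100$. Let $\tau=\zeta+\frac1{16}$ and
$$F_0(j)\triangleq\exp\big(s(t-\beta)(j-\lambda)+\lambda\tau s^2/2\big).$$

**Lemma 9** *There are absolute constants $\lambda_0\ge3$ and $s_0>0$ such that $\phi(j)\le F_0(j)$ whenever $\lambda\ge\lambda_0$, $|s|\le s_0$ and $j$ is typical.*

**Proof** Condition on $c=j$. Since $j\ge2$, we have $J(j)=0$.

The variable $R_1$ is a sum of independent centered terms, each bounded by $3$. Their total variance is $(2j-\lambda)^2\zeta/j\le1.06\lambda\zeta$. By Taylor's formula,
$$\ln\mathbb Ee^{xR_1}\le1.06\,e^{3|x|}\lambda\zeta x^2/2.$$

Next let $H=\|\sum_i\xi_i\|$. We have $\mathbb EH\le\sqrt j$, and changing one label changes $H$ by at most $2$. McDiarmid's (1989) inequality gives $\Pr[H\ge(1+x)\sqrt j]\le e^{-x^2/2}$ for $x\ge0$. Also,
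$$|R_2|=\frac{\big|H^2-\sum_i\|\xi_i\|^2\big|}{j-1}\le\frac{2H^2}j+8.$$
Hence $\mathbb Ee^{|R_2|/C}\le C$. As $R_2$ is centered, Taylor's formula gives $\ln\mathbb Ee^{xR_2}\le Cx^2$ for $|x|\le1/C$, after increasing $C$.

Apply Hölder's inequality with exponents $1.1$ and $11$. For small enough $s_0$,
$$\ln\mathbb Ee^{s(R_1+R_2)}\le1.2\,\lambda\zeta s^2/2+Cs^2.$$
By Eq. (3), $1.2\zeta\le\zeta+\frac1{20}$. So the right-hand side is at most $\lambda\tau s^2/2$ once $\lambda_0$ is large enough. The claim follows from Eq. (4). ∎

**Proof [of Lemma 6]** Write $d=|s|+|\omega|$, and take $s_0,\omega_0\le1/2$. We treat large and small $\lambda$ separately. The constants in the first case do not depend on $\lambda_0$, so we may enlarge $\lambda_0$ at the end of that case.

*Case 1: $\lambda\ge\lambda_0$.* Let $F=F_0$ on typical counts and $F=\phi$ elsewhere. By Lemma 9, $F\ge\phi$.

Expand $\phi$ and $F_0$ to first order in $s$, using Eq. (4) and $|W|\le2(c+\lambda)$. This gives
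$$|\phi(j)-F_0(j)-stJ(j)|\le Cs^2(j+\lambda)^2e^{2|s|(j+\lambda)}.$$
By Chernoff's bound, $c$ is atypical with probability at most $2e^{-\lambda/C}$. In addition,
$$\mathbb E[(c+\lambda)^4e^{4|s|(c+\lambda)}]\le C\lambda^4e^{C|s|\lambda}.$$
The function $J$ is supported on the atypical counts $0$ and $1$. For small enough $s_0$, the Cauchy–Schwarz inequality therefore gives an absolute $\alpha\in(0,1/2]$ such that, for all $\omega$,
$$\Phi(\omega)=\Phi_0(\omega)+st\lambda e^{-\lambda}e^{-\mathrm i\omega\lambda}(1-e^{\mathrm i\omega})+O(s^2e^{-\alpha\lambda}).\tag{16}$$
Here, with $x=s(t-\beta)$,
$$\Phi_0(\omega)\triangleq\mathbb E[F_0(c)e^{\mathrm i\omega(c-\lambda)}]=\exp\big(\lambda[e^{x+\mathrm i\omega}-1-x-\mathrm i\omega+\tau s^2/2]\big).$$

For $|\omega|\le\pi$ we have $1-\cos\omega\ge\omega^2/5$ and $\omega^2<10$. So Eq. (16) implies
$$|\Phi(\omega)|\le e^{\lambda(C|s|-\omega^2/5)}+C|s|e^{-\alpha\lambda}\le(1+C|s|)\,e^{\lambda(C|s|-\alpha\omega^2/10)}.$$
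Since $\lambda\ge1$, this proves Eq. (7).

Now let $|\omega|\le\omega_0$. Lemma 5(ii) gives $(t-\beta)^2+\tau\le\kappa_K-\frac1{16}$. Hence
$$\ln|\Phi_0(\omega)|\le\lambda\Big[\frac{\kappa_Ks^2-\omega^2}2-\frac{s^2}{32}+Cd^3\Big].\tag{17}$$
The exponent that defines $\Phi_0$ has modulus at most $C\lambda d^2$. For small enough $s_0$ and $\omega_0$, it follows that
$$|1/\Phi_0|\le e^{\alpha\lambda/2},\qquad|1/\Phi_0-1|\le C\lambda d^2e^{\alpha\lambda/2}.$$
Moreover, $e^{-\mathrm i\omega\lambda}(1-e^{\mathrm i\omega})=-\mathrm i\omega+O(\lambda\omega^2)$. Dividing Eq. (16) by $\Phi_0$ gives
$$\Phi/\Phi_0=1-\mathrm is\omega t\lambda e^{-\lambda}+O(d^3)+O(s^2).$$
The second term is purely imaginary and is $O(|s|)$, so it changes the modulus by only $O(s^2)$. Thus $|\Phi/\Phi_0|\le\exp(Cs^2+Cd^3)$.

Enlarge $\lambda_0$ so that this term $Cs^2$ is at most $\lambda s^2/32$. Combining with Eq. (17) and $d^3\le4(|s|^3+|\omega|^3)$ proves Eq. (6).

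*Case 2: $\lambda<\lambda_0$.* Take $F=\phi$. Since $\lambda_0$ is now a fixed absolute constant,
$$\mathbb E[(c+\lambda)^je^{2(c+\lambda)}]\le C\lambda\qquad\text{for }j=1,2,3.$$
Let $\Xi=sW+\mathrm i\omega(c-\lambda)$. Then $\Phi=\mathbb Ee^\Xi$, $\mathbb E\Xi=0$ and $|\Xi|\le2d(c+\lambda)$. For $d\le1$, Taylor's formula and Lemma 5(i) give
$$\operatorname{Re}(\Phi-1)\le\lambda\,\frac{\kappa_Ks^2-\omega^2}2+C\lambda d^3,\qquad|\Phi-1|\le C\lambda d^2.$$
Eq. (6) follows from the inequality $|\Phi|\le\exp\big(\operatorname{Re}(\Phi-1)+|\Phi-1|^2/2\big)$.

Finally, for all $|\omega|\le\pi$,
$$|\Phi(\omega)|\le e^{-\lambda(1-\cos\omega)}+\mathbb E|e^{sW}-1|\le e^{-\lambda(1-\cos\omega)}\big(1+Ce^{2\lambda_0}\lambda|s|\big).$$
This proves Eq. (7). ∎
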